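# Beyond the Conditional Gradient Rate over the Box with a Coordinate-Wise Relative-Error Gradient Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies smooth minimization over a box when each partial derivative is known only up to an adversarial relative error $\varepsilon<1$. Hallak and Levy showed that the conditional gradient method keeps its $O(LR^2/T)$ convex rate in this model. We give a method with rate $O(LR^2/T^{1+c})$, where $c=1/(22+11\log_2\frac{1+\varepsilon}{1-\varepsilon})$ and the hidden constant is absolute. The gain in the exponent thus decays only logarithmically as $\varepsilon\to1$. If the error is bounded only in norm, no deterministic method gains more than $\sqrt{1-\varepsilon}$. We also reduce the error dependence in the nonconvex guarantee of the projected gradient method from $(1-\varepsilon)^{-2}$ to $(1-\varepsilon)^{-1}$, show that this is optimal for deterministic gradient-only methods, and establish the convex rate of the projected gradient method over the box.

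## 1. Introduction

### 1.1. Problem formulation

We consider the problem

$$\min f(x)\quad\text{s.t. }x\in\mathcal C,\tag{P}$$

where

- $\mathcal C=\prod_{i=1}^n[l_i,l_i+R_i]$ is a box with side lengths $R_i>0$ and diameter $R=(\sum_iR_i^2)^{1/2}$;
- $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, and $f_{\rm opt}:=\min_{\mathcal C}f$;
- $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal C$.

The gradient is accessed through a *Coordinate-Wise Erroneous Oracle (CWEO)*. Its reply $\hat g$ at a point $x$ satisfies

$$|\hat g_i-\nabla f(x)_i|\le\varepsilon|\nabla f(x)_i|\qquad\forall i\in[n],\tag{1}$$

where $\varepsilon\in[0,1)$. The general *Erroneous Oracle (EO)* guarantees only

$$\|\hat g-\nabla f(x)\|\le\varepsilon\|\nabla f(x)\|.\tag{2}$$

A CWEO reveals the sign of each partial derivative, and its magnitude up to the *distortion*

$$\kappa:=\frac{1+\varepsilon}{1-\varepsilon}.$$

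**Example 1.1** (exponent-only quantization). Round the magnitude of each nonzero partial derivative down to an integer power of $\kappa>1$. After multiplication by $1+\varepsilon$, this is a CWEO. Discarding the mantissa of a binary floating-point number gives $\kappa=2$. Discarding also the $j$ lowest bits of its exponent gives $\kappa=2^{2^j}$.

The main results of Hallak & Levy (2024) concern (P) with a CWEO. By their Theorem 4.2, the errors do not affect the Erroneous Conditional Gradient (ECG) method, which therefore has the convex rate $O(LR^2/T)$ uniformly in $\varepsilon$. Their Theorem 4.5 gives a nonconvex rate for the Erroneous Projected Gradient (EPG) method, with a factor of order $\kappa^2$. They leave open both acceleration and the convex rate of the EPG.

Our contributions are as follows.

- **Main result.** For convex $f$ and every $\varepsilon\in[0,1)$, we obtain from $T$ feasible CWEO queries a point $\bar w\in\mathcal C$ with
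$$f(\bar w)-f_{\rm opt}\le\frac{8000\,LR^2}{T^{1+c}},\qquad c=\frac1{22+11\log_2\kappa}.$$
- We show that this cannot be derived from (2) alone. With a general EO on a box, the best possible exponent is at most $1+\sqrt{1-\varepsilon}=1+O(\kappa^{-1/2})$. Ours is $1+\Theta(1/\log\kappa)$ as $\kappa\to\infty$.
- For the EPG, we replace $\kappa^2$ by $\kappa$ in the nonconvex guarantee and prove a matching lower bound. We also prove the convex rate $O(\kappa LR^2/T)$.

**Outline.** Section 2 describes the oracle and Section 3 the methods, including the new *Erroneous Power Momentum (EPM)* method. Section 4 treats the CWEO and Section 5 the general EO. The longer proofs are in the appendices. Table 1 lists the guarantees.

*Table 1. Guarantees over the box, up to absolute constants. Convex rows concern $f-f_{\rm opt}$. Nonconvex rows concern the squared stationarity residual, and $\Delta$ bounds the initial gap.*

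| Oracle | Function type | Alg. | Guarantee | Source |
|---|---|---|---|---|
| CWEO | Convex | ECG | $LR^2/T$ | Hallak & Levy |
| CWEO | Convex | EPM | $LR^2/T^{1+1/(22+11\log_2\kappa)}$ | Thm. 4.3 |
| CWEO | Convex | EPG | $\kappa LR^2/T$ | Thm. 4.5 |
| CWEO | Nonconvex | EPG | $\kappa^2L\Delta/T$ | Hallak & Levy |
| CWEO | Nonconvex | EPG | $\kappa L\Delta/T$, tight for $T\ge\kappa$ | Thms. 4.5, 4.6 |
| EO | Convex | Any deterministic | at least $LR^2/T^{1+\sqrt{1-\varepsilon}}$ | Thm. 5.1 |

**Literature.** Condition (2) goes back to Polyak (1987). For constrained problems, the closest work is that of Hallak & Levy (2024). Hu (2026) studies the conditional gradient method under related oracles. The method of d'Aspremont (2008) is accelerated under additive errors, but only down to an error floor.

Most other work on (2) concerns unconstrained problems. Vernimmen & Glineur (2025) analyze gradient descent. Gannot (2022), Kornilov et al. (2023) and Vasin et al. (2026) obtain acceleration when $\varepsilon$ is small in terms of the condition number or the horizon. The best convex bound in the literature that we know of, reported by Tyurin et al. (2026), reaches accuracy $\delta$ from initial distance $R$ in

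$$O\left(\sqrt{\frac{LR^2}{(1-\varepsilon)\delta}}+\frac{\varepsilon^2LR^2}{(1-\varepsilon)\delta}\right)$$

calls. For fixed $\varepsilon>0$, this is still a $1/T$ rate. Vasin & Gasnikov (2026, Remark 4.2) show that linear-span methods with a general EO cannot exceed the exponent $1+\frac2\pi\arccos\varepsilon$. Our Theorem 5.1 transfers their bound to boxes and to all deterministic methods, as the comparison requires. The exponent in that theorem, and the idea of an affine oracle with complex spectrum, are theirs.

The EPM is assembled from known components. Signed powers of the gradient appear in the Powerball method (Yuan et al., 2016). Fractional-order gradient dynamics are studied, for example, by Hai & Rosenfeld (2019). Querying at an extrapolated point follows Nesterov (1983). Our combination of convexity inequalities is a noncausal multiplier in the sense of Zames & Falb (1968); see also Lessard et al. (2016). Its weights are the shifted Grünwald weights of Meerschaert & Tadjeran (2004). The new step is to analyze each coordinate's trajectory in $\ell^q$ with $q\approx\log\kappa$, where the signed power reduces the effect of the distortion to $\kappa^{1/q}\le2$.

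**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, $\xi_+=\max\{\xi,0\}$ and $\mathrm i=\sqrt{-1}$. The projection onto $\mathcal C$ is $P_{\mathcal C}$, and the normal cone at $w$ is $\mathcal N_{\mathcal C}(w)$.

### 1.2. Mathematical preliminaries

Stationarity is measured by the residual

$$r(w):=\min\{\|\nabla f(w)+\nu\|:\nu\in\mathcal N_{\mathcal C}(w)\}.$$

Recall that $x-P_{\mathcal C}(x)\in\mathcal N_{\mathcal C}(P_{\mathcal C}(x))$. Since $\mathcal C$ is a box, membership of a vector in $\mathcal N_{\mathcal C}(w)$ depends only on the signs of its entries.

The following inequality is standard; cf. Beck & Teboulle (2009).

**Lemma 1.2.** *Let $f$ be convex, $w,y\in\mathcal C$, and $h-\nabla f(y)\in\mathcal N_{\mathcal C}(w)$. Then for all $u\in\mathcal C$,*

$$f(w)-f(u)\le\langle h,w-u\rangle+\tfrac L2\|w-y\|^2.$$

*Proof.* The descent lemma and convexity at $y$ give the inequality with $\nabla f(y)$ in place of $h$. Moreover, $\langle h-\nabla f(y),w-u\rangle\ge0$. ∎

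We use one result from harmonic analysis.

**Theorem 1.3** (Bañuelos & Kwaśnicki, 2019, Theorem 1.1). *For $2\le q<\infty$, the discrete Hilbert transform $(\mathcal Hb)_t=\frac1\pi\sum_{k\ne0}b_{t-k}/k$ has norm at most $\cot\frac\pi{2q}$ on $\ell^q(\mathbb Z)$. In particular, its norm is at most $2q/\pi$.*

## 2. The Erroneous Oracle

We write $\hat g\leftarrow\mathcal O(x,\varepsilon)$ for an oracle call. Apart from (1) or (2), the replies are unrestricted and may depend on the whole history. It is convenient to write (1) multiplicatively.

**Lemma 2.1** (CWEO factorization). *A vector $\hat g$ satisfies (1) if and only if there are $a_1,\dots,a_n\in[1,\kappa]$ with*

$$\nabla f(x)_i=\frac{a_i\,\hat g_i}{1+\varepsilon}\qquad\forall i\in[n].$$

*Proof.* Condition (1) says that $\hat g_i=\alpha_i\nabla f(x)_i$ for some $\alpha_i\in[1-\varepsilon,1+\varepsilon]$. Put $a_i=(1+\varepsilon)/\alpha_i$. ∎

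## 3. Methods

### 3.1. The Erroneous Power Momentum

Set

$$q:=2+\log_2\kappa,\qquad c:=\frac1{11q},\qquad\phi(\xi):=\operatorname{sign}(\xi)|\xi|^{q-1}.$$

Then $\kappa^{1/q}\le2$ and $c\le1/22$. The function $\phi$ is an odd increasing bijection of $\mathbb R$. Define memory weights $p_k$ and averaging weights $\lambda_t$ by

$$(1-\zeta)^c=1-\sum_{k\ge1}p_k\zeta^k,\qquad(1-\zeta)^{-1-c}=\sum_{t\ge1}\lambda_t\zeta^{t-1}.$$

Equivalently, $p_1=c$, $p_{k+1}=\frac{k-c}{k+1}p_k$, $\lambda_1=1$ and $\lambda_{t+1}=(1+\frac ct)\lambda_t$.

**Lemma 3.1** (weights).

1. *The $p_k$ are positive, decreasing, and sum to one.*
2. *The $\lambda_t$ are increasing, $\lambda_t\ge t^c$, and $\sum_{t=1}^N\lambda_t=N\lambda_{N+1}/(1+c)$.*
3. *For every $t\ge1$, $\lambda_t-\sum_{k=1}^{t-1}p_k\lambda_{t-k}=1$.*

*Proof.* Part 1 follows from the recursion and from letting $\zeta\uparrow1$. Part 2 follows by induction, using $(1+1/t)^c\le1+c/t$. Part 3 compares coefficients in $(1-\zeta)^c(1-\zeta)^{-1-c}=(1-\zeta)^{-1}$. ∎

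The method runs in epochs. Each iteration extrapolates from all earlier steps of the epoch. It then corrects each coordinate by a signed power of the oracle's reply.

> **Algorithm 1: Epoch$(w^0,N)$**
>
> Set $\tau=40N^{-1-c}$, $\eta_i=\tau R_i$ and $\omega_t=\lambda_t/\lambda_{N+1}$. For $t=1,\dots,N$:
>
> 1. set $m^t\leftarrow w^{t-1}+\sum_{k=1}^{t-1}p_k(w^{t-k}-w^{t-k-1})$;
> 2. set $y^t\leftarrow P_{\mathcal C}(m^t)$ and retrieve $\hat g^t\leftarrow\mathcal O(y^t,\varepsilon)$;
> 3. set $s^t_i\leftarrow\eta_i\,\phi^{-1}\!\left(\dfrac{\omega_t\,\hat g^t_i}{4(1+\varepsilon)L\eta_i}\right)$ for all $i\in[n]$;
> 4. set $w^t\leftarrow P_{\mathcal C}(m^t-s^t)$.
>
> Return $\sum_{t=1}^N\omega_tw^t\big/\sum_{t=1}^N\omega_t$.

> **Algorithm 2: Erroneous Power Momentum (EPM)**
>
> 1. Retrieve $\hat g\leftarrow\mathcal O(y,\varepsilon)$ at any $y\in\mathcal C$, and choose $\bar w^4\in\operatorname{argmin}_{w\in\mathcal C}\langle\hat g,w\rangle$.
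> 2. For $k=5,6,\dots$, set $\bar w^k\leftarrow\mathrm{Epoch}(\bar w^{k-1},2^k)$.

All queries are feasible, and no function values are used.

### 3.2. The Erroneous Projected Gradient

Starting from $w^0\in\mathcal C$, the EPG iterates

$$\hat g^t\leftarrow\mathcal O(w^t,\varepsilon),\qquad w^{t+1}=P_{\mathcal C}(w^t-\eta\hat g^t),\qquad\eta=\frac1{2(1+\varepsilon)L}.\tag{3}$$

This is the step size singled out in Theorem 4.5 of Hallak & Levy (2024). We omit their acceptance test, since with a CWEO on the box no step increases $f$.

## 4. Guarantees with a CWEO on the Box

### 4.1. EPM

The algorithm controls the difference $v_t$ between the current step and a weighted sum of *past* steps. Convexity gives information on the difference $b_t$ between the current step and the same weighted sum of *future* steps. The key lemma shows that $\phi(v)$ and $b$ stay aligned, however the oracle distorts the individual terms.

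**Lemma 4.1** (alignment under distortion). *Let $(d_t)_{t\in\mathbb Z}$ be a real sequence supported in $[N]$, and put*

$$v_t=d_t-\sum_{k\ge1}p_kd_{t-k},\qquad b_t=d_t-\sum_{k\ge1}p_kd_{t+k}.$$

*Then for all $a_1,\dots,a_N\in[1,\kappa]$,*

$$\sum_{t=1}^Na_t\phi(v_t)b_t\ge\frac12\sum_{t=1}^Na_t|v_t|^q.$$

Applying this to each coordinate shows that an epoch contracts the gap.

**Lemma 4.2** (epoch contraction). *Let $f$ be convex, the oracle a CWEO, $w^0\in\mathcal C$ and $N\ge32$. The output $\bar w$ of Algorithm 1 satisfies*

$$f(\bar w)-f_{\rm opt}\le\frac{f(w^0)-f_{\rm opt}}4+\frac{800\,LR^2}{N^{1+c}}.$$

We can now state the main result. The proofs for this subsection are in Appendix A.

**Theorem 4.3** (EPM rate for convex objectives). *Let $f$ be convex and let the oracle be a CWEO with parameter $\varepsilon\in[0,1)$. For every $T\ge1$, the last point $\bar w^k$ that Algorithm 2 computes within $T$ oracle calls lies in $\mathcal C$ and satisfies*

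$$f(\bar w^k)-f_{\rm opt}\le\frac{8000\,LR^2}{T^{1+c}},\qquad c=\frac1{22+11\log_2\frac{1+\varepsilon}{1-\varepsilon}}.$$

**Remark 4.4** (comparison with the ECG). As for the ECG, the leading constant depends on neither $\varepsilon$ nor $n$. The constants are not optimized, and the improvement is asymptotic in $T$. Unlike the ECG, the EPM needs $L$ and an upper bound on $\varepsilon$, and it stores the iterates of the current epoch.

### 4.2. EPG

For iteration (3), Hallak & Levy (2024) prove part 1 below with the factor $2(3+\varepsilon)^2/(1-\varepsilon)^2$ in place of $6\kappa$. Part 2 answers the question in their Remark 4.6 for the box with a CWEO. The proofs for this subsection are in Appendix B.

**Theorem 4.5** (EPG rates). *Let $\{w^t\}$ be generated by (3) with a CWEO, and let $T\ge1$.*

1. *It holds that $\min_{t\in[T]}r(w^t)^2\le6\kappa L(f(w^0)-f_{\rm opt})/T$.*
2. *If $f$ is convex, then $f(w^T)-f_{\rm opt}\le9\kappa LR^2/(T+2)$.*

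With exact gradients, the optimal order in part 1 is $L\Delta/T$ (Carmon et al., 2020). The next result shows that the extra factor $\kappa$ is necessary. An output point is counted as the last query.

**Theorem 4.6** (nonconvex lower bound). *Let $\varepsilon\in[0,1)$, $L,\Delta>0$ and $T\ge1$. There is a box $\mathcal C$ with the following property. For every deterministic method that sees only CWEO replies and queries $x^1,\dots,x^T\in\mathcal C$, there are a function $f$ and valid replies such that $\nabla f$ is $L$-Lipschitz, $\sup f-\inf f\le\Delta$, and*

$$\min_{t\in[T]}r(x^t)^2\ge\frac{L\Delta}{20}\min\left\{1,\frac\kappa T\right\}.$$

## 5. Comparison with a General EO

Theorem 4.3 fails if (1) is weakened to (2). This holds even when the gradient vanishes at the solution, so that the constraints cause no error floor. The following version of the lower bound of Vasin & Gasnikov (2026) is proved in Appendix C.

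**Theorem 5.1** (general EO on the box). *Let $\varepsilon\in(0,1)$, $L,R>0$ and $T\ge1$, and put $\beta=\frac2\pi\arccos\varepsilon$. There is a box $\mathcal C$ of diameter $R$ with the following property. For every deterministic method that makes $T$ queries, each returning an EO reply and the exact function value, there are a convex quadratic $f$ and valid replies such that $\nabla f$ is $L$-Lipschitz, $\nabla f$ vanishes at a point of $\mathcal C$, and the output $\bar x$ satisfies*

$$f(\bar x)-f_{\rm opt}\ge\frac{2^{-13}LR^2}{T^{1+\beta}}\ge\frac{2^{-13}LR^2}{T^{1+\sqrt{1-\varepsilon}}}.$$

Comparing the exponents in Theorems 4.3 and 5.1 gives a separation.

**Corollary 5.2.** *For every fixed $\varepsilon$ sufficiently close to one, the EPM with a CWEO is polynomially faster in the worst case than every deterministic method with a general EO. If $\varepsilon$ depends on $T$, the EPM has error $o(LR^2/T)$ whenever $1-\varepsilon\ge T^{-o(1)}$. A general EO forces error $\Omega(LR^2/T)$ as soon as $1-\varepsilon\le1/\ln^2T$.*

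## 6. Conclusions and Future Work

Over a box, knowing each partial derivative up to a factor $\kappa$ suffices to improve the exponent of the conditional gradient rate by order $1/\log\kappa$. Norm-wise errors of the same level allow an improvement of order at most $\kappa^{-1/2}$. In the nonconvex case, the optimal deterministic dependence on the distortion is linear.

We have not proved that the order $1/\log\kappa$ is optimal. Our results also leave open whether signs alone permit a rate better than $1/T$, and whether randomization or function values can beat the bound of Theorem 4.6.

## References

Bañuelos, R. and Kwaśnicki, M. On the $\ell^p$-norm of the discrete Hilbert transform. *Duke Mathematical Journal*, 168(3):471–504, 2019.

Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

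Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

d'Aspremont, A. Smooth optimization with approximate gradient. *SIAM Journal on Optimization*, 19(3):1171–1183, 2008.

Gannot, O. A frequency-domain analysis of inexact gradient methods. *Mathematical Programming*, 194:975–1016, 2022.

Hai, P. V. and Rosenfeld, J. A. The gradient descent method from the perspective of fractional calculus. arXiv:1911.08058, 2019.

Hallak, N. and Levy, K. Y. A study of first-order methods with a deterministic relative-error gradient oracle. In *International Conference on Machine Learning*, PMLR 235, 2024.

Hu, T. Robustness of the Frank-Wolfe method under inexact oracles and the cost of linear minimization. arXiv:2601.11548, 2026.

Kornilov, N., Gorbunov, E., Alkousa, M., Stonyakin, F., Dvurechensky, P., and Gasnikov, A. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.

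Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

Meerschaert, M. M. and Tadjeran, C. Finite difference approximations for fractional advection–dispersion flow equations. *Journal of Computational and Applied Mathematics*, 172(1):65–77, 2004.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27:372–376, 1983.

Polyak, B. T. *Introduction to Optimization*. Optimization Software, 1987.

Tyurin, A., Pham, Q., Khrulkov, V., and Oseledets, I. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

Vasin, A. and Gasnikov, A. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

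Vasin, A., Tyurin, A., and Gasnikov, A. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.

Vernimmen, P. and Glineur, F. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.

Yuan, Y., Li, M., Liu, J., and Tomlin, C. J. On the Powerball method for optimization. arXiv:1603.07421, 2016.

Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1):89–108, 1968.

## A. Proofs for Claims in Section 4.1

*Proof of Lemma 4.1.* By Lemma 3.1, both $v$ and $b$ lie in $\ell^1(\mathbb Z)$. Write $\tilde d(\theta)=\sum_td_te^{-\mathrm it\theta}$ for $\theta\in(0,2\pi)$, and likewise for $v$ and $b$. Then

$$\tilde v=(1-e^{-\mathrm i\theta})^c\,\tilde d,\qquad\tilde b=(1-e^{\mathrm i\theta})^c\,\tilde d.$$

Since $1-e^{\mp\mathrm i\theta}=2\sin(\theta/2)\,e^{\pm\mathrm i(\pi-\theta)/2}$, we get $\tilde v=e^{\mathrm ic(\pi-\theta)}\tilde b$. The Fourier multiplier of $\mathcal H$ is

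$$-\frac{2\mathrm i}\pi\sum_{k\ge1}\frac{\sin k\theta}k=-\frac{\mathrm i(\pi-\theta)}\pi.$$

Hence $v=\exp(-\pi c\mathcal H)b$, where the exponential series converges in $\ell^2$ and therefore in $\ell^q$. By Theorem 1.3,

$$\|v-b\|_q\le(e^{2cq}-1)\|b\|_q=(e^{2/11}-1)\|b\|_q\le\tfrac15\|b\|_q.$$

Put

$$V=\Big(\sum_{t=1}^N|v_t|^q\Big)^{1/q},\qquad W=\Big(\sum_{t\le N}|v_t-b_t|^q\Big)^{1/q}.$$

We have $b_t=0$ for $t>N$ and $v_t=0$ for $t\le0$, so $\|b\|_q\le V+W$. Thus $W\le(V+W)/5$, that is, $W\le V/4$.

Let $E=\sum_{t=1}^Na_t|v_t|^q$, so that $V\le E^{1/q}$. Hölder's inequality with weights $a_t$ gives

$$\sum_{t=1}^Na_t|v_t|^{q-1}|b_t-v_t|\le E^{1-1/q}\,\kappa^{1/q}\,W\le E^{1-1/q}\cdot2\cdot\frac{E^{1/q}}4=\frac E2.$$

The claim follows because $\sum_{t=1}^Na_t\phi(v_t)v_t=E$. ∎

*Proof of Lemma 4.2.* Sums over $t$ run over $[N]$. Let $a_i^t\in[1,\kappa]$ be the factors of Lemma 2.1 for the reply $\hat g^t$. Define

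$$\Delta=f(w^0)-f_{\rm opt},\qquad v^t=w^t-m^t,\qquad z_i^t=v_i^t/\eta_i,$$

$$E=\sum_iR_i^2\sum_ta_i^t|z_i^t|^q,\qquad G=E+NR^2.$$

For $a\in[1,\kappa]$ and $z\in\mathbb R$, we have $z^2\le a|z|^q+1$ and

$$a|z|^{q-1}=a^{1/q}(a|z|^q)^{1-1/q}\le2(a|z|^q+1).$$

Therefore

$$\sum_t\|v^t\|^2\le\tau^2G,\qquad\sum_iR_i^2\sum_ta_i^t|z_i^t|^{q-1}\le2G.\tag{4}$$

**Part 1: absorbing the projection.** Define $h^t\in\mathbb R^n$ by

$$\omega_th_i^t=-4L\eta_ia_i^t\,\phi(z_i^t).\tag{5}$$

Step 3 of Algorithm 1 and Lemma 2.1 give $\omega_t\nabla f(y^t)_i=4L\eta_ia_i^t\phi(s_i^t/\eta_i)$. Since $\phi$ is odd and strictly increasing, $h_i^t-\nabla f(y^t)_i$ has the same sign as

$$-v_i^t-s_i^t=(m^t-s^t-w^t)_i.$$

By step 4, $m^t-s^t-w^t\in\mathcal N_{\mathcal C}(w^t)$. Hence $h^t-\nabla f(y^t)\in\mathcal N_{\mathcal C}(w^t)$. Moreover,

$$\|w^t-y^t\|=\|P_{\mathcal C}(w^t)-P_{\mathcal C}(m^t)\|\le\|v^t\|.$$

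Lemma 1.2 now yields

$$f(w^t)-f(u)\le\langle h^t,w^t-u\rangle+\tfrac L2\|v^t\|^2\qquad\forall u\in\mathcal C.\tag{6}$$

**Part 2: combining the convexity inequalities.** Let $(\xi^t)_{t\ge0}$ be a sequence of numbers or vectors that is constant for $t\ge N$. Define

$$(D\xi)^t=(\xi^t-\xi^{t-1})-\sum_{k\ge1}p_k(\xi^{t+k}-\xi^{t+k-1}).$$

Using $p_j=\sum_{k\ge j}(p_k-p_{k+1})$, we can rewrite this as

$$(D\xi)^t=(\xi^t-\xi^{t-1})+\sum_{k\ge1}(p_k-p_{k+1})(\xi^t-\xi^{t+k}).\tag{7}$$

The weights in (7) are positive and sum to $1+c$. By part 3 of Lemma 3.1, each difference $\xi^j-\xi^{j-1}$ with $j\in[N]$ has coefficient one in $\sum_t\lambda_t(D\xi)^t$. Thus

$$\sum_t\lambda_t(D\xi)^t=\xi^N-\xi^0.\tag{8}$$

Set $w^t=w^N$ for $t>N$, and let $f^t=f(w^t)$ and $b^t=(Dw)^t$. Apply (6) with $u=w^{t-1}$ and with $u=w^{t+k}$ for $k\ge1$, and add the results with the weights of (7). Since $1+c\le2$, this gives

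$$(Df)^t\le\langle h^t,b^t\rangle+L\|v^t\|^2.$$

Multiply by $\omega_t\le1$ and sum. By (8), (4) and $\lambda_{N+1}\ge N^c$,

$$-\sum_t\omega_t\langle h^t,b^t\rangle\le\frac{f^0-f^N}{\lambda_{N+1}}+L\tau^2G\le\Delta N^{-c}+L\tau^2G.\tag{9}$$

**Part 3: alignment.** Fix $i$, and apply Lemma 4.1 with $d_t=(w_i^t-w_i^{t-1})/\eta_i$ for $t\in[N]$. On $[N]$, the two sequences of that lemma are $z_i^t$ and $b_i^t/\eta_i$. By (5),

$$-\sum_t\omega_th_i^tb_i^t=4L\eta_i^2\sum_ta_i^t\phi(z_i^t)\frac{b_i^t}{\eta_i}\ge2L\eta_i^2\sum_ta_i^t|z_i^t|^q.$$

Summing over $i$ shows that the left side of (9) is at least $2L\tau^2E=2L\tau^2(G-NR^2)$. Therefore

$$L\tau^2G\le\Delta N^{-c}+2L\tau^2NR^2.\tag{10}$$

**Part 4: the gap.** Apply (6) with $u$ a minimizer, so that $|w_i^t-u_i|\le R_i$. Using (5), (4) and $\tau\le2$,

$$\sum_t\omega_t(f^t-f_{\rm opt})\le\sum_i\sum_tR_i\,\omega_t|h_i^t|+\tfrac L2\tau^2G\le8L\tau G+\tfrac L2\tau^2G\le9L\tau G.$$

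By Lemma 3.1, $\sum_t\omega_t=N/(1+c)$. Convexity, the bound $9(1+c)\le10$ and (10) give

$$f(\bar w)-f_{\rm opt}\le\frac{10L\tau G}N\le\frac{10\Delta}{\tau N^{1+c}}+20L\tau R^2.$$

Substituting $\tau=40N^{-1-c}$ completes the proof. ∎

*Proof of Theorem 4.3.* Each $\bar w^k$ is a convex combination of points of $\mathcal C$. Put $\Delta_k=f(\bar w^k)-f_{\rm opt}$. We show by induction that

$$\Delta_k\le1700\,LR^2\,2^{-k(1+c)}\qquad\forall k\ge4.$$

The first reply $\hat g$ has the same signs as $\nabla f(y)$, and $-\hat g\in\mathcal N_{\mathcal C}(\bar w^4)$. Hence $-\nabla f(y)\in\mathcal N_{\mathcal C}(\bar w^4)$. Lemma 1.2 with $h=0$ gives $\Delta_4\le LR^2/2$, which proves the base case. The induction step follows from Lemma 4.2, because $2^{1+c}\le2.07$ and $1700\cdot2.07/4+800\le1700$.

Computing $\bar w^k$ takes $2^{k+1}-31$ calls in total. If $\bar w^k$ is the last point computed within $T$ calls, then $T<2^{k+2}$. Consequently,

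$$\Delta_k\le\frac{1700\cdot4^{1+c}LR^2}{T^{1+c}}\le\frac{8000\,LR^2}{T^{1+c}}.\qquad∎$$

## B. Proofs for Claims in Section 4.2

*Proof of Theorem 4.5.* Fix $t$ and let $d=w^{t+1}-w^t$. With the factors $a_i$ of Lemma 2.1, set $h_i=-2La_id_i$. Since $\nabla f(w^t)_i=2La_i\eta\hat g_i^t$,

$$h_i-\nabla f(w^t)_i=2La_i(w^t-\eta\hat g^t-w^{t+1})_i.$$

Thus $h-\nabla f(w^t)\in\mathcal N_{\mathcal C}(w^{t+1})$, and so $\langle\nabla f(w^t),d\rangle\le\langle h,d\rangle$. The descent lemma gives

$$f(w^t)-f(w^{t+1})\ge L\sum_i\left(2a_i-\tfrac12\right)d_i^2\ge\frac{3L}2\sum_ia_id_i^2\ge\frac{3\|h\|^2}{8\kappa L}.$$

Using the same normal vector, $r(w^{t+1})\le\|h\|+L\|d\|\le\frac32\|h\|$. Hence

$$f(w^t)-f(w^{t+1})\ge\frac{r(w^{t+1})^2}{6\kappa L}.\tag{11}$$

Summing (11) proves part 1.

Now let $f$ be convex, $\delta_t=f(w^t)-f_{\rm opt}$ and $B=6\kappa LR^2$. Convexity gives $\delta_t\le R\,r(w^t)$. Since $\|h\|\le2\kappa LR$, we have $\delta_t\le B/2$ for $t\ge1$. By (11), $\delta_t\ge\delta_{t+1}+\delta_{t+1}^2/B$. If $\delta_T=0$, there is nothing to prove. Otherwise, for $1\le t<T$,

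$$\frac1{\delta_{t+1}}-\frac1{\delta_t}\ge\frac1{B+\delta_{t+1}}\ge\frac2{3B}.$$

Together with $1/\delta_1\ge2/B$, this gives $1/\delta_T\ge2(T+2)/(3B)$, which is part 2. ∎

*Proof of Theorem 4.6.* By rescaling, we may take $L=2$ and $\Delta=4T+\kappa$. Let $n=\lceil\kappa(T+1)\rceil$, $B=2^T\sqrt\kappa$ and $\mathcal C=[-B,B]^n$.

**Part 1: the replies.** For each coordinate, keep an interval, initially $[-B,B]$. If $x_i^t$ is at least its midpoint, set $s_i^t=1$ and keep the left half. Otherwise, set $s_i^t=-1$ and keep the right half. Reply with $\hat g^t=(1+\varepsilon)s^t/\sqrt n$.

Let $o_i$ be the midpoint of the final interval, whose length is $2\sqrt\kappa$. Then $s_i^t(x_i^t-o_i)\ge\sqrt\kappa$ for all $i$ and $t$. Let $\Phi(x)=(\Phi_i(x_i))_{i\in[n]}$, where $\Phi_i'(\xi)$ is $(\xi-o_i)/\sqrt\kappa$ clipped to $[-1,1]$. Then $\Phi_i'(x_i^t)=s_i^t$.

**Part 2: the hidden magnitudes.** Let $a$ be a vertex of the nonempty polytope

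$$\{a\in[1,\kappa]^n:\ a-(1+\varepsilon)\mathbf 1\ \text{ is orthogonal to }\ \mathbf 1,\Phi(x^1),\dots,\Phi(x^T)\}.$$

All but at most $T+1$ entries of $a$ lie in $\{1,\kappa\}$. The entries have mean $1+\varepsilon$, and $(1+\kappa)(1+\varepsilon)=2\kappa$. Therefore

$$\kappa-\frac{\|a\|^2}n=\frac1n\sum_i(a_i-1)(\kappa-a_i)\in\left[0,\frac\kappa4\right].$$

Write $a/\sqrt n=(1+\varepsilon)e+\sigma u$, where $e=\mathbf 1/\sqrt n$, $\sigma\ge0$, and $u$ is a unit vector (take $u=0$ if $\sigma=0$). Then $u$ is orthogonal to $e$ and to every $\Phi(x^t)$, and $(1+\varepsilon)^2+\sigma^2\le\kappa$.

**Part 3: the function.** Let $F(z)=\chi_1(\langle e,z\rangle)+\chi_2(\langle u,z\rangle)$, where

$$\chi_1'(\xi)=\max_{t\in[T]}\big(1+\varepsilon-|\xi-\langle e,\Phi(x^t)\rangle|\big)_+,\qquad\chi_2'(\xi)=(\sigma-|\xi|)_+.$$

Then $\nabla F$ is $1$-Lipschitz, $\|\nabla F\|\le\sqrt\kappa$, and $\nabla F(\Phi(x^t))=a/\sqrt n$. Integrating the two derivatives gives

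$$\sup F-\inf F\le T(1+\varepsilon)^2+\sigma^2\le\Delta.$$

Set $f=F\circ\Phi$. Each $\Phi_i'$ is bounded by one and is $\kappa^{-1/2}$-Lipschitz, so $\nabla f$ is $2$-Lipschitz. We have $\nabla f(x^t)_i=s_i^ta_i/\sqrt n$, so the replies are valid by Lemma 2.1.

If $x_i^t=\pm B$, then $s_i^t=\pm1$. Hence no normal vector reduces the magnitude of any entry of $\nabla f(x^t)$, and $r(x^t)^2=\|a\|^2/n\ge\kappa/2$. The claim follows from $L\Delta\le10\max\{T,\kappa\}$. ∎

## C. Proofs for Claims in Section 5

*Proof of Theorem 5.1.* Convexity of $\arcsin$ on $[0,1/\sqrt2]$ gives

$$\arccos\varepsilon=2\arcsin\sqrt{(1-\varepsilon)/2}\le\tfrac\pi2\sqrt{1-\varepsilon},$$

which proves the second inequality. By rescaling, it suffices to prove the first for $L=4$ and one value of $R$.

**Part 1: a banded erroneous gradient.** Let $\theta=\arcsin\varepsilon=(1-\beta)\pi/2$ and $\rho=2^{-1/(2T)}$. Then $1-\rho\ge1/(4T)$.

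On the unit circle, the function $(1-\rho\zeta)(1-\rho\bar\zeta)^\beta$ has argument $(1-\beta)\arg(1-\rho\zeta)\in(-\theta,\theta)$ and modulus in $[(1-\rho)^{1+\beta},4)$. Let $Q$ be the Taylor polynomial of $(1-\rho\zeta)^\beta$ of a sufficiently large degree $m$. By uniform convergence and compactness, $\alpha(\zeta)=(1-\rho\zeta)Q(\bar\zeta)$ satisfies

$$|\arg\alpha(\zeta)|\le\theta,\qquad\mu:=\tfrac12(1-\rho)^{1+\beta}\le|\alpha(\zeta)|\le4\qquad\text{for }|\zeta|=1.$$

Let $K=(m+2)T$, and let $S$ be the cyclic shift $e_j\mapsto e_{j+1}$ on $\mathbb R^K$, with indices modulo $K$. Put

$$A=(I-\rho S)Q(S^\top),\qquad H=(A^\top A)^{1/2}.$$

These matrices share an orthonormal complex eigenbasis. Their eigenvalues are $\alpha(\zeta)$ and $|\alpha(\zeta)|$, respectively, where $\zeta^K=1$. Hence $\mu I\preceq H\preceq4I$. Since $|e^{\mathrm i\psi}\cos\theta-1|\le\sin\theta$ for $|\psi|\le\theta$,

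$$\|(\cos\theta)Ay-Hy\|\le\varepsilon\|Hy\|\qquad\forall y\in\mathbb R^K.\tag{12}$$

Let $y_j^*=\rho^j$ for $0\le j<K$. Then $(I-\rho S)y^*=(1-\rho^K)e_0$, so $Ay^*$ is supported on $\{-m,\dots,0\}$. Put $J_0=\emptyset$ and $J_t=\{-mt,\dots,t-1\}$. The matrix $A$ is a linear combination of $S^{-m},\dots,S$. Therefore, if $y$ is supported on $J_{t-1}$, then $A(y-y^*)$ is supported on $J_t$. The complement of $J_T$ is $\{T,\dots,2T-1\}$.

**Part 2: embedding in a box.** Take $K$ blocks of $2(T+1)$ coordinates each. Let $\mathcal C$ be the box in which the entries of block $j$ have magnitude at most $\rho^j/\sqrt{T+1}$. Then $R^2=8\|y^*\|^2$.

Given at most $T+1$ vectors, each block supports a unit vector orthogonal to them whose entries have magnitude at most $1/\sqrt{T+1}$. Indeed, intersect the cube $[-1,1]^{2(T+1)}$ with the orthogonality constraints. A vertex of this polytope has at least $T+1$ entries equal to $\pm1$, and we normalize it.

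We choose one such vector $u_j$ in each block, by the resisting-oracle argument of Nemirovski & Yudin (1983). After query $x^t$, choose $u_j$ for $j\in J_t\setminus J_{t-1}$ orthogonal to $x^1,\dots,x^t$. At the end, choose the remaining $u_j$ orthogonal to all queries and to the output $\bar x$. Let $U$ be the matrix with the orthonormal columns $u_j$, and define

$$f(x)=\tfrac12\langle U^\top x-y^*,H(U^\top x-y^*)\rangle,\qquad\hat g^t=(\cos\theta)\,UA(U^\top x^t-y^*).$$

The vector $U^\top x^t$ is supported on $J_{t-1}$. By Part 1, both $f(x^t)$ and $\hat g^t$ depend only on columns chosen by time $t$, so the construction is consistent. The replies satisfy (2) by (12). The gradient of $f$ is $4$-Lipschitz and vanishes at $Uy^*\in\mathcal C$, so $f_{\rm opt}=0$.

**Part 3: the gap.** We have $(U^\top\bar x)_j=0$ for $T\le j<2T$. Using $\rho^{2T}=1/2$ and $\mu\ge T^{-1-\beta}/32$,

$$f(\bar x)\ge\frac\mu2\sum_{j=T}^{2T-1}\rho^{2j}=\frac\mu{8(1-\rho^2)}\ge\frac{\|y^*\|^2}{256\,T^{1+\beta}}.$$

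The claim follows from $LR^2=32\|y^*\|^2$. ∎
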